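# The Dimension Dependence of Off-Policy Evaluation: Minimax Rates and a Phase Transition under Realizability

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax error of finite-horizon off-policy evaluation when the function class $\mathcal F$ is only assumed to realize $Q^\pi$, and coverage $C$ is measured by the population moment-matching weights of Li and Jiang (2026). The answer has two regimes, separated by a threshold at $n\approx\kappa\rho^2$ trajectories, where $\kappa$ is the leverage and $\rho$ measures the stability of the projected dynamics. Below the threshold, the minimax error is $C(d\log|\mathcal F|)^{1/4}/\sqrt n$ up to a $\log\log|\mathcal F|$ factor, where $d$ is the dimension of the span of $\mathcal F$. Dimension dependence is therefore unavoidable, and the relevant complexity is the geometric mean of $d$ and $\log|\mathcal F|$. Above the threshold, the minimax error is $\Theta(C/\sqrt n)$, with no higher-order term. We give an algorithm for each regime, and prove the lower bound by embedding a spin-synchronization problem in an MDP.

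## 1 Introduction

Off-policy evaluation (OPE) asks for the return of a target policy $\pi$, given trajectories from another policy and a class $\mathcal F$ that contains $Q^\pi$. Classical guarantees require Bellman completeness and pay for the statistical complexity of $\mathcal F$. Li and Jiang (2026) recently removed both requirements from a *data-dependent* bound. Their Q-MMR algorithm learns one weight per data point, and its error is controlled by the matching losses and the size of these weights. They also identify the population limit of the weights, whose size $C$ generalizes the feature-dynamics coverage of Amortila et al. (2026).

This leaves open what bounded coverage actually guarantees.

- **Is the dimension dependence real?** Li and Jiang ask whether it comes only from algorithm design and analysis. Their a priori bound has a dimension-free leading term, but requires a burn-in that is at least cubic in the dimension and may be exponential in the horizon. What is achievable before that point, and where is that point?
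- **Can the weights be optimized across levels?** Q-MMR chooses weights greedily. Joint optimization of per-sample weights runs into double sampling, and is posed as an open problem.

We answer the first question with matching upper and lower bounds, and the second for weights in a linear space. Let $d$ be the dimension of $\mathrm{span}(\mathcal F)$, let $L=\log_2|\mathcal F|$, and let $\kappa$ and $\rho$ be the leverage and stability parameters of Li and Jiang. Our main result (Theorem 1) says that, up to logarithms and powers of the horizon, accuracy $\epsilon$ requires and can be achieved with

$$
\frac{C^2}{\epsilon^2}+\min\left\{\frac{C^2\sqrt{dL}}{\epsilon^2},\ \kappa\rho^2\right\}
$$

trajectories, whenever this number exceeds the floor $C^2d+\kappa$. The dimension dependence thus does not fade gradually. It stays in the leading term until $n\approx\kappa\rho^2$, and then disappears. Table 1 gives a summary.

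| Result | Sample size | Error |
|---|---|---|
| Uniform convergence for MQL (Uehara et al., 2020), weights in the span | $n\gtrsim\kappa$ | $C\sqrt{(d+L)/n}$ |
| Q-MMR (Li and Jiang, 2026, Corollary 10) | $n\gtrsim H^2\kappa^2\rho^2d$ | $C/\sqrt n+O(1/n)$ |
| **Algorithm 1** | $n\gtrsim\kappa$ | $C(dL)^{1/4}/\sqrt n$ |
| **Algorithm 2** | $n\gtrsim H^2\kappa\rho^2$ | $C/\sqrt n$ |
| **Every estimator** | $C^2d+\kappa\lesssim n\lesssim\kappa\rho^2$ | at least $C(dL)^{1/4}/\sqrt n$ |

*Table 1: Worst-case guarantees under realizability for $L\le d$, with logarithmic factors omitted.*

## 2 Preliminaries

**Finite-horizon MDPs.** We use a layered MDP with finite state and action spaces. A trajectory is $s_0,a_0,r_0,\dots,s_H,a_H,r_H$, where $(s_0,a_0)$ is fixed and $r_0=0$. Rewards are nonnegative and sum to at most $1$ along every path. Write $f(s,\pi)=\mathbb E_{a\sim\pi(\cdot|s)}f(s,a)$, and treat functions at level $H+1$ as zero. The return of $\pi$ is $J=Q_0^\pi(s_0,a_0)$.

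**Off-policy evaluation.** The data are $n$ i.i.d. trajectories from a behavior policy, and $\mathbb E$ denotes expectation under their law. For a level-$h$ function, $\|f\|_2^2=\mathbb E f(s_h,a_h)^2$, and $\|f\|_\infty$ is the maximum of $|f|$ over all level-$h$ state-action pairs. Each $\mathcal F_h$ is a finite class of $[0,1]$-valued functions, with linear span $\overline{\mathcal F}_h$.

**Assumption 1 (Realizability).** $Q_h^\pi\in\mathcal F_h$ for all $h\in[H]$.

**Assumption 2 (Leverage).** $\|f\|_\infty^2\le\kappa\|f\|_2^2$ for all $f\in\overline{\mathcal F}_h$ and $h\in[H]$.

Assumption 2 implies $\dim\overline{\mathcal F}_h\le\kappa$. It and the next two definitions are taken from Li and Jiang (2026).

**Definition 1 (Coverage).** Let $w_0^\star=1$. Let $w_h^\star$ be the unique element of $\overline{\mathcal F}_h$ that achieves zero matching loss $\mathcal L_h(w_h^\star;w_{h-1}^\star)$, where

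$$
\mathcal L_h(w_h;w_{h-1})=\max_{f\in\mathcal F_h}\big|\mathbb E[w_h(s_h,a_h)f(s_h,a_h)]-\mathbb E[w_{h-1}(s_{h-1},a_{h-1})f(s_h,\pi)]\big|.
$$

The coverage is $\sum_{h=0}^H\|w_h^\star\|_2$.

**Definition 2 (Stability).** For $f\in\overline{\mathcal F}_{h+1}$, let $K_hf$ be the least-squares projection of $f(s_{h+1},\pi)$ onto $\overline{\mathcal F}_h$. The stability is the largest $\|\cdot\|_\infty$-operator norm of $K_t\cdots K_{h-1}$ over $1\le t\le h\le H$. The empty product has norm $1$.

**Definition 3 (Minimax error).** Let $\mathfrak P$ be the set of instances that satisfy Assumptions 1 and 2 and have horizon at most $H$, $\dim\overline{\mathcal F}_h\le d$, $\log_2|\mathcal F_h|\le L$, coverage at most $C$, and stability at most $\rho$. The minimax error $\epsilon_n$ is the infimum of all $\epsilon$ for which some estimator satisfies $\mathbb P(|\widehat J-J|\le\epsilon)\ge2/3$ throughout $\mathfrak P$. Estimators may know $\mathcal F$, both policies, and the parameters of $\mathfrak P$.

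**Math notation.** The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants, and $c_0$ is a sufficiently large absolute constant. For vectors, $\|\cdot\|$ is the Euclidean norm.

## 3 Algorithms and Analyses

**Theorem 1 (Minimax error).** *Suppose that*

$$
d\ge16,\quad \log_2(dH)\le L\le d,\quad \kappa\ge40d,\quad 8H\le C\le\rho\sqrt\kappa,\quad H\ge c_0\log d\,\log(2\rho),
$$

*and that $n\ge c_0(C^2d+\kappa\log(dH))$.*

*(i) If $n\le\kappa\rho^2/(c_0\log^2d)$, then*

$$
\frac{1}{\log L}\cdot\frac{C(dL)^{1/4}}{\sqrt n}\ \lesssim\ \epsilon_n\ \lesssim\ \frac{C(dL)^{1/4}}{\sqrt n}.
$$

*(ii) If $n\ge c_0(H^2\kappa\rho^2+H\kappa\log n)$, then $\epsilon_n\asymp C/\sqrt n$.*

Most of the parameter restrictions are close to automatic. Spanning $d$ dimensions takes at least $d$ functions and forces $\kappa\ge d$. The coverage exceeds the horizon whenever the spans contain constants, and $\|w_h^\star\|_2\le\rho\sqrt\kappa$ always holds. The floor on $n$ says that sample covariances concentrate and that the usual bound $C\sqrt{d/n}$ is not vacuous.

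For an example, take $\kappa=40d$, $\rho=d$, $H\asymp\log^2d$ and $C=8H$. Near $n=d^3$, increasing $n$ by a polylogarithmic factor reduces the minimax error by a factor of about $(dL)^{1/4}$.

This section gives the upper bounds, and Section 4 gives the lower bounds. Both algorithms start with the same preprocessing.

**Whitening.** Let $\mathcal W_h$ be a linear space of weight functions, by default $\overline{\mathcal F}_h$, with basis $\phi_h$. Compute the sample second moment $\widehat\Sigma_h$ of $\phi_h$ on the first $n_0=\lfloor n/3\rfloor$ trajectories. Set $x_h=\widehat\Sigma_h^{-1/2}\phi_h$ and $x_0=1$.

### 3.1 Below the Threshold: Competing with Jointly Optimized Weights

**Algorithm intuition.** For $f=(f_h)_h\in\prod_h\mathcal F_h$, define the residual

$$
\Delta_h^f=r_h+f_{h+1}(s_{h+1},\pi)-f_h(s_h,a_h).
$$

Take any weight functions with $w_0=1$, and let $g=f-Q^\pi$. The Bellman equation and telescoping give

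$$
\mathbb E f_1(s_1,\pi)-J=\sum_{h=1}^H\Big(\mathbb E[w_{h-1}g_h(s_h,\pi)]-\mathbb E[w_hg_h(s_h,a_h)]\Big)-\sum_{h=1}^H\mathbb E[w_h\Delta_h^f].\tag{1}
$$

So we never need to find good weights. It suffices to find an $f$ for which every vector $u_h(f)=\mathbb E[x_h\Delta_h^f]$ is small. Estimating such a vector costs $\sqrt{d/n}$, but testing whether it is small is cheaper.

> **Algorithm 1 (Split-sample residual test).**
> 1. On each of two further folds of $n_0$ trajectories, compute the sample mean of $x_h\Delta_h^f$. Call the results $\widehat u_h^{(1)}(f)$ and $\widehat u_h^{(2)}(f)$.
> 2. Choose $\widehat f$ to minimize $\max_h T_h(f)$, where $T_h(f)=\langle\widehat u_h^{(1)}(f),\widehat u_h^{(2)}(f)\rangle$.
> 3. Output the average of $\widehat f_1(s_1,\pi)$ over the last fold.

**Theorem 2.** *Let Assumption 1 hold with $\log_2|\mathcal F_h|\le L$. Let each $\mathcal W_h$ have dimension at most $d$ and leverage at most $\kappa$. Put $\iota=2L+\log(16H/\delta)$. If $n\ge c_0\kappa\log(2dH/\delta)$, then with probability at least $1-\delta$, Algorithm 1 satisfies*

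$$
|\widehat J-J|\lesssim\inf_{w_0=1,\ w_h\in\mathcal W_h}\left\{\sum_{h=1}^H\mathcal L_h(w_h;w_{h-1})+\frac{(\iota(d+\iota))^{1/4}}{\sqrt n}\sum_{h=0}^H\|w_h\|_2\right\}.
$$

The proof is in Appendix B.2. Taking $w=w^\star$ gives the upper bound in Theorem 1(i).

**Optimization across levels.** The infimum is the population analogue of the Q-MMR bound, minimized over all levels at once. It may accept bias or larger weights at one level in exchange for smaller weights later, and $\mathcal W_h$ may be larger than $\overline{\mathcal F}_h$. No stability is required. The price is the factor $(\iota(d+\iota))^{1/4}$, which Theorem 1(i) shows to be necessary up to $\log L$.

**Linear classes.** For an infinite class with a $d$-dimensional span, run Algorithm 1 on an $n^{-1/2}$-net in $\|\cdot\|_\infty$, so that $L=O(d\log n)$. The net point closest to $Q^\pi$ has $\|u_h\|^2\le8/n$, which changes only constants in the proof.

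### 3.2 Above the Threshold: Sequential Moment Matching

**Algorithm intuition.** Moment matching passes a target vector $\widehat\psi_h$ from one level to the next. In Q-MMR, each weight depends on the prefixes of all trajectories. Its analysis therefore controls the noise in $\widehat\psi_h$ uniformly over directions, which inflates the burn-in.

We instead fix each weight *function* before looking at the trajectory to which it is applied. The propagated noise is then a martingale, even without Bellman completeness. The moments are still matched almost exactly, because the unmatched part $e$ is fed back into later weights.

> **Algorithm 2 (Sequential moment matching).** Set $\eta=1/(2\kappa)$, $\omega=200C/n$, $b=\lceil24\kappa\log n\rceil$, $\widehat\psi_0=1$ and $\widehat J=0$. For $h=0,\dots,H$:
> 1. Set $m_h=\max\{1,\lceil\|\widehat\psi_h\|/\omega\rceil\}$, $e=0$ and $\widehat\psi_{h+1}=0$.
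> 2. For $i=1,\dots,m_h+b$, take an unused trajectory, give it the weight $w=\eta\,x_h(s_h,a_h)^\top e$, and update
> $$e\leftarrow e-w\,x_h(s_h,a_h)+\mathbf 1\{i\le m_h\}\,\widehat\psi_h/m_h,$$
> $$\widehat\psi_{h+1}\leftarrow\widehat\psi_{h+1}+w\,x_{h+1}(s_{h+1},\pi),\qquad \widehat J\leftarrow\widehat J+w\,r_h.$$
>
> Output $\widehat J$, or $0$ if the data run out.

**Theorem 3.** *Let Assumptions 1 and 2 hold, with coverage at most $C$ and stability at most $\rho$. If $n\ge c_0(H^2\kappa\rho^2+H\kappa\log n)$, then with probability at least $2/3$, Algorithm 2 satisfies $|\widehat J-J|\lesssim C/\sqrt n$.*

The proof is in Appendix B.3, and uses only $Q_h^\pi\in\overline{\mathcal F}_h$. Taking the median over $O(\log(1/\delta))$ disjoint batches gives confidence $1-\delta$.

**Burn-in.** Up to logarithms, the burn-in is smaller than that of Li and Jiang by a factor of $\kappa d\ge d^2$. By Theorem 1(i), its dependence on $\kappa$ and $\rho$ cannot be improved by any estimator.

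**The role of completeness.** Bellman completeness, with $0\in\mathcal F_h$, gives $\rho=1$ (Li and Jiang, 2026, Proposition 11). Regime (i) is then empty, so the phase transition cannot be seen in analyses that assume completeness and bounded leverage.

### 3.3 Connection to Existing Methods

The statistic $T_h$ is a split-sample version of the kernel Bellman loss (Feng et al., 2019). Related devices are standard with many instruments (Angrist and Krueger, 1995; Mikusheva and Sun, 2022), and $d^{1/4}/\sqrt n$ is the classical rate for testing a $d$-dimensional mean (Ingster and Suslina, 2003). The update of $e$ in Algorithm 2 is a constant-step least-mean-squares recursion (see Bach and Moulines, 2013), and the telescoping step in its analysis is that of Q-MMR. Our contribution is the resulting OPE guarantees and their optimality.

## 4 Understanding the Threshold

We now construct the hard instances. The return will encode one hidden bit $\sigma$. The front half of the MDP hides the weights $w^\star$, using about $d$ random signs per level. The back half hides $Q^\pi$, using about $L$ random signs per level.

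A weak transition of strength $\lambda$ joins the halves. To learn $\sigma$ from this bridge, information must cross it back and forth many times. Heuristically, each round trip multiplies the information by $(n\lambda^2/d)(n\lambda^2/L)$. The bit should therefore stay hidden up to $\lambda\asymp(dL)^{1/4}/\sqrt n$, which explains the geometric mean.

### 4.1 Signed Levels

A live state is a pair $(i,z)$ of a label $i$ and a sign $z\in\{\pm1\}$. Each level also has a dead state, where all functions and rewards vanish and which leads only to dead states.

The behavior policy plays action $0$ and the target policy plays action $1$. Action $1$ pays a deterministic reward and leads to the dead state. We may therefore give $Q^\pi(s,1)$ any value in $[0,1]$ without changing the data.

Action $0$ pays nothing before the last level. It draws the next label $i'$ from a known kernel and sets $z'=z\xi$, where $\xi$ is a fresh random sign. We call $\mathbb E[\xi\mid i,i']$ the *bias* of the transition. The initial sign is independent of the initial label, and its mean lies in $[-1/2,1/2]$.

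The span $\overline{\mathcal F}_h$ will consist of all functions

$$
f_{\alpha,\theta}((i,z),0)=\alpha+\gamma_h(i)\,z\theta_i,\qquad f_{\alpha,\theta}((i,z),1)=\alpha+z\theta_i+o_h(\theta).\tag{2}
$$

Here $\gamma_h(i)\in(0,1]$ is a known *attenuation*. The *offset* $o_h$ is a known linear functional with $|o_h(\theta)|\le\|\theta\|_\infty$, and is zero unless stated otherwise. Attenuation $1/2$ is a version of the doubling example of Tsitsiklis and Van Roy (1996).

### 4.2 The Hard Instances

**Parameters.** Under the conditions of Theorem 1(i), set

$$
k=\lceil\log_2d\rceil,\quad q=\lfloor\log_2L\rfloor,\quad N_1=\Big\lfloor\frac d{2q}\Big\rfloor,\quad N_2=\Big\lfloor\frac L{2q}\Big\rfloor,\quad c=\frac C{16}.
$$

Let $m$ be the least integer with $4^{m-1}\ge1280n/\kappa$, and let $m'=m+\lceil\log_2k\rceil$. For $j=1,2$, define

$$
g_j=\sqrt{20qN_j/\kappa},\qquad\tau_j=2^{1-m}g_j,\qquad\lambda=\sqrt{\tau_1\tau_2},\qquad\zeta=\frac{c\lambda}{2q}.
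$$

We have $qN_1\in[d/4,d/2]$, $qN_2\in[L/4,L/2]$ and $4^{m-1}<5120n/\kappa$. Hence

$$
g_2\le g_1\le\tfrac12,\qquad c\lambda\le c\tau_1\le\tfrac12,\qquad\lambda\ge\frac{(dL)^{1/4}}{32\sqrt n},\qquad\frac{4n\tau_j^2}{qN_j}\le\frac1{16}.\tag{3}
$$

**Stages and lanes.** Levels are grouped into stages. Within a stage, action $0$ copies both label and sign.

- The *front* has $k$ stages. The last has $m'$ levels and the others have $m$. Its labels form lanes $1,\dots,q$, each of size $N_1$.
- The *back* has $k$ stages of $m$ levels, followed by a final stage of one level. Its labels form lanes $0,\dots,q$, each of size $N_2$.

At the last level of a stage, the attenuation is $g_1$ in the front and $g_2$ in the back. At other levels it is $1/2$. As an exception, the attenuation is $1$ throughout back lane $q$ and in the final stage.

**Spins.** A *vertex* is a pair of a stage and a label. Each vertex has a spin $X\in\{\pm1\}$.

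- The set $A$ consists of the first front stage and lane $0$ of the first back stage. All its spins equal a uniform sign $\sigma$.
- The set $B$ consists of back lane $q$, in all stages, and the final stage. All its spins equal $+1$.
- The remaining spins are independent and uniform.

**Transitions between stages.** Let $X$ and $X'$ be the spins of the current and next vertices. Within either half, the next label is uniform in the same lane. The bias is $\tau_1XX'$ in the front and $\tau_2XX'$ in the back, except that it is $1$ in back lane $q$.

The *bridge* joins the last front stage to the first back stage. From lane $\ell$, it moves with equal probability

- to a uniform label of lane $\ell-1$, with bias $+\lambda XX'$, or
- to a uniform label of lane $\ell$, with bias $-\lambda XX'$.

**Initial state, offset and reward.** The initial label is uniform, and the initial sign has mean $-c2^{m-m'}\tau_1$. At the first back level, $o_h(\theta)$ is $\zeta$ times the average of $\theta$ over lane $0$. The last level pays $1/2+z/4$.

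**Values.** In the front, put $Q_h=1/2+\sigma\zeta/4$ on live states. In the back, put $Q_h=f_{1/2,\theta}$, where $\theta_i=1/4$ on $B$ and otherwise $\theta_i=2^{1-p}X_i/4$ at the $p$-th level of a stage. Action $1$ pays $Q_h(s,1)$.

**Function class.** In the front, $\mathcal F_h$ consists of the two functions $f_{1/2\pm\zeta/4,\,0}$ and the $qN_1$ functions $f_{1/2,\,\mathbf e_i/4}$, where $\mathbf e_i$ is a coordinate vector. In the back, it consists of all functions obtained from $Q_h$ by changing the signs of coordinates of $\theta$. These classes do not depend on the spins.

### 4.3 The Lower Bound

**Proposition 4.** *For every assignment of spins, the instance belongs to $\mathfrak P$, and $J=1/2+\sigma\zeta/4$.*

**Proposition 5.** *No function of the $n$ trajectories equals $\sigma$ with probability greater than $0.6$.*

Both are proved in Appendix C. An estimate within less than $\zeta/4$ of $J$ determines $\sigma$. Therefore, by (3),

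$$
\epsilon_n\ge\frac\zeta4\ge\frac{C(dL)^{1/4}}{4096\sqrt n\,\log_2L},
$$

which completes Theorem 1(i). The lower bound in Theorem 1(ii) is a two-point argument, given in Appendix C.4.

**No $\log|\mathcal F|$ bound is possible.** When $L\asymp\log d$, the lower bound is polynomial in $|\mathcal F|$. Below the threshold, coverage defined through the span cannot support the usual logarithmic dependence on class size.

**Linear OPE.** Enlarging $\mathcal F_h$ within its span changes neither the data nor $C$, $\kappa$ and $\rho$. Taking $L=d$ therefore gives the lower bound $C\sqrt{d/n}/\log d$, up to a constant, for linear classes.

**Empirical and population coverage.** The data-dependent bound of Q-MMR remains valid on these instances, so it must be large with constant probability. No other valid choice of per-sample weights can avoid this, although the population weights are small.

## 5 Limitations and Future Work

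The bounds in regime (i) differ by a factor of $\log L$, and the threshold is located only up to $H^2$ and logarithms. We do not characterize sample sizes below the floor, or horizons shorter than order $\log d\log\rho$. In the hard instances, the behavior policy never plays the target action. Whether the same rates hold when the true density ratio is also bounded remains open. Finally, Algorithm 1 enumerates pairs of functions at consecutive levels, and Algorithm 2 takes $\kappa$ and $C$ as inputs.

## References

- E. Abbe and E. Boix-Adserà. An information-percolation bound for spin synchronization on general graphs. *Annals of Applied Probability*, 2020. arXiv:1806.03227.
- P. Amortila, A. Huang, A. Krishnamurthy, and N. Jiang. A unifying view of coverage in linear off-policy evaluation. *ICLR*, 2026.
- J. Angrist and A. Krueger. Split-sample instrumental variables estimates of the return to schooling. *Journal of Business & Economic Statistics*, 1995.
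- F. Bach and E. Moulines. Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$. *NeurIPS*, 2013.
- A. Bennett, N. Kallus, X. Mao, W. Newey, V. Syrgkanis, and M. Uehara. Inference on strongly identified functionals of weakly identified functions. arXiv:2208.08291, 2022.
- Y. Duan, Z. Jia, and M. Wang. Minimax-optimal off-policy evaluation with linear function approximation. *ICML*, 2020.
- Y. Feng, L. Li, and Q. Liu. A kernel loss for solving the Bellman equation. *NeurIPS*, 2019.
- D. Foster, A. Krishnamurthy, D. Simchi-Levi, and Y. Xu. Offline reinforcement learning: Fundamental barriers for value function approximation. *COLT*, 2022.
- Y. Ingster and I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.
- Z. Jia, A. Rakhlin, A. Sekhari, and C.-Y. Wei. Offline reinforcement learning: Role of state aggregation and trajectory data. *COLT*, 2024.
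- X. Li and N. Jiang. Q-MMR: Off-policy evaluation via recursive reweighting and moment matching. arXiv:2605.06474, 2026.
- A. Mikusheva and L. Sun. Inference with many weak instruments. *Review of Economic Studies*, 2022.
- J. Perdomo, A. Krishnamurthy, P. Bartlett, and S. Kakade. A complete characterization of linear estimators for offline policy evaluation. *JMLR*, 2023.
- Y. Polyanskiy and Y. Wu. Application of the information-percolation method to reconstruction problems on graphs. *Mathematical Statistics and Learning*, 2020.
- J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.
- J. Tsitsiklis and B. Van Roy. Feature-based methods for large scale dynamic programming. *Machine Learning*, 1996.
- M. Uehara, J. Huang, and N. Jiang. Minimax weight and Q-function learning for off-policy evaluation. *ICML*, 2020.
- L. van der Laan and N. Kallus. Fitted occupancy-ratio evaluation without Bellman completeness. arXiv:2607.05375, 2026.
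- R. Wang, D. Foster, and S. Kakade. What are the statistical limits of offline RL with linear function approximation? *ICLR*, 2021.

## A Other Related Works

**Linear OPE.** Duan et al. (2020) obtain an optimal dimension-free leading term under linear dynamics. In the discounted setting under realizability, Perdomo et al. (2023) bound the errors of FQI and LSTD through stability and invertibility, and leave matching statistical lower bounds open. Amortila et al. (2026) obtain a dimension-free leading term after a burn-in that depends on the dimension and on the conditioning of the LSTD matrix.

**Lower bounds under realizability.** Wang et al. (2021), Foster et al. (2022) and Jia et al. (2024) show that realizability is insufficient under a well-conditioned covariance or bounded concentrability. Our attenuation gadget uses the same kind of geometric amplification as Wang et al. Those results do not keep the population weights small. Ours does, and identifies the additional cost due to dimension.

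**Other assumptions.** Van der Laan and Kallus (2026) avoid completeness by modeling the occupancy ratio itself. Bennett et al. (2022) obtain root-$n$ inference for functionals of weakly identified functions under an additional identification condition. Neither assumption is made here.

## B Proofs for Section 3

### B.1 Concentration Arguments

**Lemma 6** (matrix Chernoff; Tropp, 2012, Theorem 1.1). *Take $n_0$ i.i.d. vectors in dimension at most $d$, with identity second moment and squared norm at most $\kappa$. With probability at least $1-2de^{-n_0/(8\kappa)}$, all eigenvalues of their sample second moment lie in $[1/2,2]$.*

Write $S_h=\mathbb E[x_hx_h^\top]$, with the whitening fold held fixed. When the conclusion of Lemma 6 holds on that fold,

$$
\tfrac12I\preceq S_h\preceq2I,\qquad\|x_h(s,a)\|^2\le2\kappa\quad\text{for all }(s,a).\tag{4}
$$

The next lemma is a standard self-normalized bound.

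**Lemma 7.** *Let $\widehat{\mathbb E}$ average $n_0$ i.i.d. copies of a bounded variable $Z$. For fixed $a,t>0$, with probability at least $1-2e^{-t}$,*

$$
|\widehat{\mathbb E}Z-\mathbb EZ|\le\frac a2(\widehat{\mathbb E}Z^2+\mathbb EZ^2)+\frac t{an_0}.
$$

*Proof.* For all real $y$, we have $e^{y-y^2/2}\le1+y+y^2/2$. For $y\ge0$ this follows from $y-y^2/2\le\log(1+y)$, and for $y<0$ from $e^y\le1+y+y^2/2$. Hence $\mathbb Ee^{aZ-a^2Z^2/2}\le e^{a\mathbb EZ+a^2\mathbb EZ^2/2}$. Multiply over samples, apply Markov's inequality, and repeat for $-Z$. ∎

### B.2 Proof of Theorem 2

With probability at least $1-\delta/2$, the conclusion of Lemma 6 holds at every level on all three folds. Call this event $\mathcal E$. On $\mathcal E$, (4) holds, and the sample second moment of $x_h$ on each fold is at most $4I$.

Condition on the whitening fold. Fix $h$ and $(f_h,f_{h+1})$, and drop them from the notation. For a fixed vector $v$, let $Z=v^\top x\,\Delta$. Since $|\Delta|\le2$, on $\mathcal E$ we have $\widehat{\mathbb E}Z^2+\mathbb EZ^2\le24\|v\|^2$. By Lemma 7 with the optimal $a$, the probability that $\mathcal E$ holds and

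$$
|\langle v,\widehat u^{(j)}-u\rangle|\le7\|v\|\sqrt{t/n_0}
$$

fails is at most $2e^{-t}$. We apply this three times:

1. with $j=1$, $v=u$ and $t=\iota$;
2. with $j=2$, $v=\widehat u^{(1)}$ and $t=\iota$, conditionally on $\widehat u^{(1)}$;
3. with $j=1$ and $t=2d+\iota$, over a $1/2$-net of the unit sphere of size at most $5^d$.

The third application gives $\|\widehat u^{(1)}-u\|\le14\sqrt{(2d+\iota)/n_0}$. Since

$$
T-\|u\|^2=\langle u,\widehat u^{(1)}-u\rangle+\langle\widehat u^{(1)},\widehat u^{(2)}-u\rangle,
$$

we obtain

$$
\big|T-\|u\|^2\big|\le14\|u\|\sqrt{\frac\iota{n_0}}+\frac{98\sqrt{\iota(2d+\iota)}}{n_0}\le\frac{\|u\|^2}2+\Gamma,\qquad\Gamma=\frac{196\sqrt{\iota(2d+\iota)}}{n_0}.
$$

A union bound over levels and pairs costs at most $6H4^Le^{-\iota}\le3\delta/8$.

Now $u_h(Q^\pi)=0$, so $\max_hT_h(\widehat f)\le\max_hT_h(Q^\pi)\le\Gamma$. It follows that $\|u_h(\widehat f)\|^2\le4\Gamma$ for every $h$. By (4), any $w_h\in\mathcal W_h$ equals $v^\top x_h$ with $\|v\|\le\sqrt2\|w_h\|_2$. Thus (1) yields

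$$
|\mathbb E\widehat f_1(s_1,\pi)-J|\le2\sum_{h=1}^H\mathcal L_h(w_h;w_{h-1})+\sqrt{8\Gamma}\sum_{h=1}^H\|w_h\|_2.
$$

Finally, by Hoeffding's inequality and a union bound over $\mathcal F_1$, the sample average in step 3 adds at most $\sqrt{\iota/n_0}$, except with probability $\delta/8$. This is absorbed by the term $\|w_0\|_2=1$. ∎

### B.3 Proof of Theorem 3

By Lemma 6, (4) holds at every level with probability at least $0.99$. Condition on such a whitening fold. We first analyze the algorithm with an unlimited supply of trajectories. By induction over levels, all iterates and the number of steps are deterministically bounded, so the martingales below are square integrable.

**Step 1: one level.** Condition on the history before level $h$, and put $p=\widehat\psi_h/m_h$, so that $\|p\|\le\omega$. Let $e^i$ be the value of $e$ after step $i$, and let $\tilde e^i=e^{i-1}-w^ix^i$. Since $\eta\|x^i\|^2\le1$,

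$$
\|\tilde e^i\|^2\le\|e^{i-1}\|^2-(w^i)^2/\eta.\tag{5}
$$

Together with $S_h\succeq I/2$, this gives $\mathbb E[\|\tilde e^i\|\mid e^{i-1}]\le(1-\eta/4)\|e^{i-1}\|$. Hence $\mathbb E\|e^i\|\le4\omega/\eta$ for all $i$. Nothing is added during the last $b$ steps, so the final residual $e_h=\widehat\psi_h-\sum_iw^ix^i$ satisfies

$$
\mathbb E\|e_h\|\le8\kappa\omega\exp(-b/(8\kappa))\le\omega/n^2.\tag{6}
$$

Next, sum (5) over $i$ and use $\|e^i\|^2-\|\tilde e^i\|^2\le2\|p\|\|e^i\|\mathbf 1\{i\le m_h\}$. This gives

$$
\mathbb E\sum_i(w^i)^2\le2\eta\|p\|\,m_h\cdot\frac{4\omega}\eta=8\omega\|\widehat\psi_h\|.
$$

Remove the conditioning, and define $U=\sum_{h=0}^H\mathbb E\|\widehat\psi_h\|$ and $V^2=\mathbb E\sum_{h,i}(w_h^i)^2$. We have shown that

$$
V^2\le8\omega U.\tag{7}
$$

**Step 2: propagation.** Write $y_{h+1}=x_{h+1}(s_{h+1},\pi)$, and define

$$
B_h=\mathbb E[y_{h+1}x_h^\top]S_h^{-1},\qquad B_{t:h}=B_{h-1}\cdots B_t,\qquad\psi_h=\mathbb E[w_h^\star x_h].
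$$

Then $\psi_0=1$, $\psi_{h+1}=B_h\psi_h$ and $\|\psi_h\|\le\sqrt2\|w_h^\star\|_2$.

For $t\ge1$, we have $K_t\cdots K_{h-1}(v^\top x_h)=v^\top B_{t:h}x_t$. Taking the supremum over unit $v$, stability and (4) give

$$
\|B_{t:h}x_t(s,a)\|\le G:=\rho\sqrt{2\kappa}\quad\text{for all }(s,a).
$$

By averaging, the same bound holds for $B_{t+1:h}y_{t+1}$, and for $t=0$. Since $S_t\succeq I/2$, also $\|B_{t:h}\|_{\rm op}\le\sqrt2G$.

The algorithm satisfies $\widehat\psi_{t+1}=B_t(\widehat\psi_t-e_t)+\sum_iw_t^i(y_{t+1}^i-B_tx_t^i)$. Unrolling this recursion gives

$$
\widehat\psi_h-\psi_h=\sum_{t<h}\sum_iw_t^i\big(B_{t+1:h}y_{t+1}^i-B_{t:h}x_t^i\big)-\sum_{t<h}B_{t:h}e_t.
$$

Each weight is linear in $x_t^i$, with a coefficient determined by earlier trajectories. Moreover, $\mathbb E[(y_{t+1}-B_tx_t)x_t^\top]=0$. The double sum is therefore a martingale in processing order, and its second moment is at most $4G^2V^2$.

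Summing over $h$ and using (6) and (7),

$$
U\le\sqrt2C+2HG\sqrt{8\omega U}+\omega\le\sqrt2C+\frac U2+17H^2G^2\omega.
$$

Thus $U\le3C+68H^2\kappa\rho^2\omega\le4C$, by the condition on $n$.

**Step 3: error and sample size.** Write $Q_h^\pi=\theta_h^\top x_h$, where $\|\theta_h\|\le\sqrt2$. The weighted residuals of $Q^\pi$ at level $h$ satisfy

$$
\sum_iw_h^i\Delta_h^{Q^\pi,i}=\sum_iw_h^ir_h^i+\theta_{h+1}^\top\widehat\psi_{h+1}-\theta_h^\top(\widehat\psi_h-e_h).
$$

Since $\theta_0\widehat\psi_0=J$, telescoping gives

$$
\widehat J-J=\sum_{h,i}w_h^i\Delta_h^{Q^\pi,i}-\sum_h\theta_h^\top e_h.
$$

By the Bellman equation, the first sum is a martingale, and its second moment is at most $4V^2$. Hence $\mathbb E|\widehat J-J|\le2\sqrt{32\omega C}+\omega\lesssim C/\sqrt n$. By Markov's inequality, the error exceeds four times this bound with probability at most $1/4$.

The expected number of trajectories used is at most $U/\omega+(H+1)(b+1)\le n/50+n/100$. At least $2n/3$ are available, so the data run out with probability at most $0.045$. The three failure probabilities sum to less than $1/3$. ∎

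## C Proofs for Section 4

### C.1 Properties of Signed Levels

Let $p_h(i)>0$ be the probability of label $i$ in the data. Let $M_h(i,i')$ be the probability of moving from $i$ to $i'$, multiplied by the bias of that transition.

**Lemma 8.** *For signed levels with span (2), the following hold.*

*(a) The leverage at level $h$ is at most $10/\min_ip_h(i)\gamma_h(i)^2$.*

*(b) $K_hf_{\alpha,\theta}=f_{\alpha+o_{h+1}(\theta),\,(M_h\theta)/\gamma_h}$, with coordinatewise division. At action $0$, this function equals the conditional expectation of $f_{\alpha,\theta}(s_{h+1},\pi)$.*

*(c) Let $\nu_h(i)=\mathbb E[w_h^\star z_h\mathbf 1\{i_h=i\}]$. Then $\gamma_1(i)\nu_1(i)=p_1(i)\mathbb Ez_1$, and for $h\ge2$,*

$$
\sum_i\gamma_h(i)\nu_h(i)\theta_i=\nu_{h-1}^\top M_{h-1}\theta+o_h(\theta)\quad\text{for all }\theta.
$$

*Moreover, $\|w_h^\star\|_2\le\sqrt2\,(1+\max_i|\nu_h(i)|/p_h(i))$.*

*Proof.* Given all labels, $z_h$ is the product of $z_1$ and independent signs. So $|\mathbb E[z_h\mid i_h]|\le1/2$, and

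$$
\|f_{\alpha,\theta}\|_2^2\ge\frac12\Big(\alpha^2+\sum_ip_h(i)\gamma_h(i)^2\theta_i^2\Big).\tag{8}
$$

Directly from (2),

$$
\max\{|\alpha|,\|\theta\|_\infty\}\le\|f_{\alpha,\theta}\|_\infty\le|\alpha|+2\|\theta\|_\infty.\tag{9}
$$

With $a=\min_ip_h(i)\gamma_h(i)^2\le1$, Cauchy–Schwarz gives $\|f\|_\infty^2\le(1+4/a)(\alpha^2+a\|\theta\|_\infty^2)\le(10/a)\|f\|_2^2$. This is (a).

The conditional expectation in (b) is $\alpha+o_{h+1}(\theta)+z(M_h\theta)_i$. It agrees with the stated element of the span on the support of the data, so that element is the projection.

For (c), matching $f_{1,0}$ gives $\mathbb Ew_h^\star=1$, and matching $f_{0,\theta}$ then gives the recursion. Writing $w_h^\star=f_{\alpha,\theta}$, we have $\|w_h^\star\|_2^2=\alpha+\sum_i\nu_h(i)\gamma_h(i)\theta_i$. By Cauchy–Schwarz and (8), this is at most $(1+\sum_i\nu_h(i)^2/p_h(i))^{1/2}\sqrt2\|w_h^\star\|_2$. ∎

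### C.2 Proof of Proposition 4

**Realizability.** The Bellman equation holds by construction for action $1$ and at the last level. For action $0$ at earlier levels, Lemma 8(b) reduces it to $Q_h=K_hQ_{h+1}$.

Within a back stage and outside lane $q$, the coefficient doubles at each backward step, as specified. Between back stages, the coefficient $X'/4$ is mapped to $\tau_2X/(4g_2)=2^{1-m}X/4$, again as specified. In lane $q$, it stays at $1/4$.

At the first back level, $\theta=X'/4$ in every lane. The two destinations of the bridge contribute $+\lambda X/8$ and $-\lambda X/8$, so $M_h\theta=0$. The offset contributes $\sigma\zeta/4$. Hence the front value is the constant $1/2+\sigma\zeta/4$, which is $J$.

**Class size and dimension.** All functions take values in $[0,1]$, since $\zeta\le1$. Each class spans the whole space (2). A front class has $qN_1+2\le d\le2^L$ elements. A back class has $2^{(q+1)N_2}\le2^{3L/4}$ elements, and its span has dimension $(q+1)N_2+1\le d$.

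**Leverage.** In the front, $p_h=1/(qN_1)$ and $\gamma_h\ge g_1$. In the back, $p_h\ge1/(2qN_2)$ and $\gamma_h\ge g_2$. So $p_h\gamma_h^2\ge10/\kappa$ everywhere, and Lemma 8(a) applies.

**Coverage.** Let $y_h=\nu_h/p_h$ and $c'=c2^{m-m'}\le c/k$. The first stage has $X=\sigma$, so $\gamma_1y_1=-\sigma Xc'\tau_1$. By Lemma 8(c), each further level of the stage divides $y$ by its attenuation. The attenuations of the stage multiply to $\tau_1$, so it ends with $y=-\sigma Xc'$.

The next stage then starts with $\gamma y=-\sigma X'c'\tau_1$, and the pattern repeats. The last front stage has $m'-m$ extra levels, and ends with $y=-\sigma Xc$. Within a stage, $|y|$ at least doubles at each level. Hence $\sum_h\|y_h\|_\infty\le2(k-1)c'+2c\le4c$ over the front.

Now consider a label with spin $X'$ in lane $\ell$ of the first back level. In the recursion of Lemma 8(c), it receives $-\sigma\zeta X'/N_2$ from front lane $\ell+1$ and $+\sigma\zeta X'/N_2$ from front lane $\ell$, whenever these lanes exist.

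- For $0<\ell<q$, the two contributions cancel.
- For $\ell=0$, we have $X'=\sigma$, and the contribution $-\zeta/N_2$ is cancelled by the offset.
- For $\ell=q$, we get $\nu=\sigma\zeta/N_2$, so $|y|=2q\zeta=c\lambda\le1/2$.

These values persist through the back, because lane $q$ has attenuation and bias $1$. By Lemma 8(c) and $C\ge8H$, the coverage is at most $1+\sqrt2(3H/2+4c)\le C$.

**Stability and horizon.** Start from $\|f_{\alpha,\theta}\|_\infty\le1$, so that $|\alpha|\le1$ and $\|\theta\|_\infty\le1$, and apply Lemma 8(b) repeatedly. Coefficients in back lane $q$ do not grow. For all other coefficients, a step within a stage multiplies the largest magnitude by at most $2$. A step between stages multiplies it by at most $2^{1-m}$, since $\tau_j/g_j=2^{1-m}$ and $\lambda/g_1\le2^{1-m}$.

Thus $\|\theta\|_\infty\le2^{m-1}$ throughout the back, and $\|\theta\|_\infty\le1$ just after crossing the bridge. The last front stage raises it to at most $2^{m'-1}$, and each earlier stage has net factor at most $1$. The constant $\alpha$ changes at most once, by at most $2^{m-1}$. By (9), the stability is at most

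$$
2^{m'+1}\le8k\sqrt{5120n/\kappa}\le\rho,
$$

where the last step uses $n\le\kappa\rho^2/(c_0\log^2d)$. The horizon is at most $2km'+1\le2k\log_2\rho\le H$. ∎

### C.3 Proof of Proposition 5

We use the information-percolation bound of Abbe and Boix-Adserà (2020) and Polyanskiy and Wu (2020). We include a proof of the case needed, which allows parallel edges.

**Lemma 9.** *Put i.i.d. uniform spins on a finite multigraph. On each edge $e=\{a,b\}$, observe $Y_e=X_aX_b\xi_e$, where the signs $\xi_e$ have means $\lambda_e$ and are independent of each other and of the spins. Open each edge independently with probability $\lambda_e^2$, and let $P$ be the probability that $u$ and $v$ are joined by an open path. Then any guess of $X_uX_v$ from $Y$ succeeds with probability at most $(1+\sqrt P)/2$.*

*Proof.* Let $T=X_uX_v$. We replace the observations one at a time, by channels that reveal $Z=X_aX_b$ with probability $\lambda_e^2$ and otherwise reveal nothing.

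Consider one replacement with $|\lambda_e|<1$, and condition on all other observations. Let $\mu$ be the conditional mean of $Z$. Since $Z$ is binary, $\mathbb E[T\mid Z]=\alpha+\beta Z$ for some $\alpha,\beta$. Since $Y_e$ is binary,

$$
\mathrm{Var}(\mathbb E[T\mid Y_e])=\beta^2\frac{\mathrm{Cov}(Z,Y_e)^2}{\mathrm{Var}(Y_e)}=\beta^2\frac{\lambda_e^2(1-\mu^2)^2}{1-\lambda_e^2\mu^2}\le\beta^2\lambda_e^2(1-\mu^2).
$$

The right side is the corresponding variance for the new channel. So no replacement decreases the second moment of the posterior mean of $T$.

After all replacements, this posterior mean is $\pm1$ if revealed edges connect $u$ and $v$. Otherwise it is $0$, by flipping the component of $u$. Hence $\mathbb E[\mathbb E[T\mid Y]^2]\le P$. The best success probability is $(1+\mathbb E|\mathbb E[T\mid Y]|)/2$, and Cauchy–Schwarz finishes the proof. ∎

**Reduction.** The labels and initial signs are independent of the spins. Condition on them. Draw one edge for each transition between stages in each trajectory. The remaining data are determined by the products $zz'$ along these edges. Edges within back lane $q$ have deterministic observations, and we delete them.

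The other observations have the form in Lemma 9. The value of $|\lambda_e|$ is $\tau_1$ in the front, $\tau_2$ in the back, and $\lambda$ on the bridge. Merge $A$ into one vertex and $B$ into another. Multiplying all spins by an independent uniform sign leaves the observations unchanged and makes the spins i.i.d. uniform, with $\sigma=X_AX_B$. It remains to bound the probability of an open path from $A$ to $B$, which we do in the unmerged graph.

**Degrees.** A trajectory visits a given front vertex with probability $1/(qN_1)$, and a given back vertex with probability at most $1/(qN_2)$. By the Chernoff bound, all front vertices have at most $2n/(qN_1)$ visits and all back vertices have at most $2n/(qN_2)$ visits, except with probability

$$
(2k+1)d\,e^{-2n/(3d)}\le0.01.
$$

Assume these bounds hold. Each visit contributes at most two incident edges.

**Counting paths.** Define $\Phi=\tau_2/\tau_1\le1$ on front vertices and $\Phi=1$ on back vertices. Consider an edge $e$ from $v$ to $v'$. Since $\lambda^2=\tau_1\tau_2$, we have $\lambda_e^2\Phi(v')=\tau_1^2\Phi(v)$ if $v$ is in the front, and $\lambda_e^2\Phi(v')=\tau_2^2\Phi(v)$ if $v$ is in the back. By (3), every vertex satisfies

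$$
\sum_{e=\{v,v'\}}\lambda_e^2\Phi(v')\le\Phi(v)/16.
$$

By induction, the sum of $\prod_e\lambda_e^2$ over all walks of length $r$ from $v$ to back vertices is at most $16^{-r}$. This bounds the expected number of open self-avoiding paths of length $r$ from $v$ to $B$.

A path from the first front stage to $B$ has at least $k$ edges. A path from lane $0$ of the first back stage needs at least $2q$ edges to reach back lane $q$, and at least $k\ge q$ edges to reach the final stage. Using $d\le2^k$, $L<2^{q+1}$, $k\ge4$ and $q\ge2$, we get

$$
P\le\frac{16}{15}\big(qN_116^{-k}+N_216^{-q}\big)\le\frac8{15}\big(8^{-k}+8^{-q}\big)<0.01.
$$

By Lemma 9, any guess of $\sigma$ succeeds with probability at most $0.55+0.01<0.6$. ∎

### C.4 Proof of the Lower Bound in Theorem 1(ii)

Let $c=C/16$, which lies in $[1/2,\rho\sqrt\kappa/16]$. Since $\kappa\ge40$, we can choose an integer $m\ge1$ and $\gamma\in[\sqrt{10/\kappa},1]$ with $2^{m-1}\le\rho$ and $2^{m-2}/\gamma=c$. Note that $m\le H$.

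Use $m$ signed levels with a single label, and copy the sign at every step. Let $\mathbb Ez_1=1/2$. The attenuation is $\gamma$ at level $m$ and $1/2$ before it. Put $a=1/(16\sqrt n)$. For $\sigma\in\{\pm1\}$, action $0$ at level $m$ pays a Bernoulli reward with mean $1/2+\sigma az$.

Set $Q_h=f_{1/2,\theta_h}$ with $\theta_h=2^{m-h}\sigma a/\gamma$, and let action $1$ pay $Q_h(s,1)$. These values lie in $[0,1]$, because $|\theta_h|\le2ca\le1/2$. Let $\mathcal F_h$ consist of the two possible functions $Q_h$.

By Lemma 8, realizability holds and the leverage is at most $\kappa$. Here $\|f_{\alpha,\theta}\|_\infty=|\alpha|+|\theta|$, so the stability is $2^{m-1}\le\rho$. Also $\nu_h=2^{h-1}$ for $h<m$ and $\nu_m=c$, so the coverage is at most $1+\sqrt2(H+3c)\le C$. Both instances therefore belong to $\mathfrak P$, and their returns are $1/2\pm ca$.

The KL divergence between the two data laws is at most $16na^2=1/16$. By Pinsker's inequality, their total variation distance is less than $1/3$, so no test succeeds with probability $2/3$ under both. Hence $\epsilon_n\ge ca=C/(256\sqrt n)$. ∎
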